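# On the Optimal Margin for Gradient Flow on Square Multi-layer Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close to its optimum the weight product must start for gradient flow on $f(W_1W_2\cdots W_L)$ to reach the global minimum. We assume square layers, balanced or homogeneously imbalanced weights, and a smooth, strongly convex $f$ with condition number $\kappa$ and invertible minimizer $W^*$. The margin condition of Min, Vidal and Mallada guarantees convergence within Frobenius distance $\kappa^{-1/2}\sigma_{\min}(W^*)$ of $W^*$. We find the best factor that can replace $\kappa^{-1/2}$, in the worst case over dimensions and losses and up to constants depending on $L$. It is $\kappa^{-(L-2)/(2L-2)}$ for $L\ge3$ and $(\log\kappa)^{-1/2}$ for $L=2$. Thus the exponent $1/2$ can be improved at every depth, but no smaller exponent works at all depths. For $L\geq 3$, the matching counterexample is a quadratic loss on which the balanced flow fails from an open set of initial products.

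## 1. Introduction

Linear networks are a standard model for understanding why gradient methods succeed on non-convex training problems. Outside the kernel regime, their convergence is usually explained by two properties of the initialization.

The first is the *imbalance* between adjacent layers, which gradient flow conserves (Arora et al., 2018; Du et al., 2018). A suitable imbalance forces exponential convergence (Tarmoun et al., 2021; Min et al., 2023; Zhang & Peyré, 2026). Al Mamun et al. (2026) recently showed that the imbalance bound of Min et al. (2023) for unimodal weights is optimal.

The second is the *margin*, which keeps the product $W=W_1\cdots W_L$ away from singular matrices. Arora et al. (2019) introduced it for the isotropic square loss. Min et al. (2023) extended it to $K$-smooth, $\mu$-strongly convex losses, in the form

$$\sigma_{\min}(W^*)-\sqrt{K/\mu}\,\|W(0)-W^*\|_F>0. \tag{1}$$

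For balanced weights their rate comes entirely from (1). Polynomial factors in $K/\mu$ also appear in general local guarantees for overparametrized models (Chizat et al., 2019, Theorem 2.4).

Condition (1) ensures that the whole initial sublevel set consists of full-rank matrices. A trajectory visits little of that set. Indeed, without overparametrization its distance to $W^*$ never increases, whatever the condition number. It is therefore unclear whether (1) needs the factor $\sqrt{K/\mu}$, or any growing factor.

**Our contribution**: We settle this question for square layers with homogeneous imbalance and an invertible minimizer. Write $\kappa=K/\mu$.

- For $L\ge3$, the factor $\sqrt\kappa$ can be replaced by $20\kappa^{(L-2)/(2L-2)}$. A quadratic loss in dimension $O(\log\kappa)$ shows that this order is optimal. A positive power of $\kappa$ is already necessary for $3\times3$ matrices.
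- For $L=2$, and at every depth when $W^*$ is a multiple of an orthogonal matrix, the optimal factor has order $\sqrt{\log\kappa}$.

**Notations**: $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product, and $\preceq$ is the positive semi-definite order. Singular values are listed in decreasing order. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. Symbols introduced in an appendix are local to it.

## 2. Overview of the Analysis

Let $L\ge2$ and $W_l\in\mathbb R^{n\times n}$. We consider

$$\dot W_l=-\frac{\partial\mathcal L}{\partial W_l},\qquad \mathcal L=f(W_1\cdots W_L). \tag{2}$$

**Assumption 1.** *$f$ is $K$-smooth and $\mu$-strongly convex with $K/\mu\le\kappa$, and its minimizer $W^*$ is invertible.*

**Assumption 2.** *The initial weights have homogeneous imbalance: $W_l^TW_l-W_{l+1}W_{l+1}^T=d_lI$ for some real numbers $d_1,\dots,d_{L-1}$.*

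The weights are *balanced* if every $d_l$ is zero. Put $f^*=f(W^*)$, $F(t)=\mathcal L(t)-f^*$, and

$$r=\|W(0)-W^*\|_F/\sigma_{\min}(W^*).$$

**Definition 1.** *The **critical radius** $R_L(\kappa)$ is the largest $R$ such that $r<R$ implies $F(t)\to0$, for every dimension, loss and initialization satisfying Assumptions 1 and 2.*

Condition (1) gives $R_L(\kappa)\ge\kappa^{-1/2}$. Zero scalar weights give $R_L(\kappa)\le1$.

### 2.1. Dynamics of the Product

The product obeys a closed equation. This is known from Arora et al. (2018) in the balanced case; see Tarmoun et al. (2021) and Marcotte et al. (2026) for homogeneous imbalance. Define $c_1,\dots,c_L$ by $c_l-c_{l+1}=d_l$ and $\min_lc_l=0$, and let $P(z)=\prod_l(z+c_l)$.

**Lemma 1.** *Under Assumptions 1 and 2, $\dot W=-\mathcal T_W\nabla f(W)$. If $W=\sum_i\sigma_iu_iv_i^T$ is an SVD and $z_i\ge0$ solves $P(z_i)=\sigma_i^2$, then $\mathcal T_W$ has eigenvectors $u_iv_j^T$ with eigenvalues*

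$$t_{ij}=\sum_{l=1}^L\prod_{k<l}(z_i+c_k)\prod_{k>l}(z_j+c_k). \tag{3}$$

*If the weights are balanced and $W(0)$ is invertible, then $\det W(t)$ never vanishes.*

Write $\mathcal T_*=\mathcal T_{W^*}$ and $t_*=\lambda_{\min}(\mathcal T_*)$. Equation (3) and the AM–GM inequality give $t_*=P'(z_n)\ge L\sigma_{\min}^{2-2/L}(W^*)$, with $z_n$ evaluated at $W^*$.

### 2.2. Convergence via Stability of the Operator

If $\mathcal T_W$ were constant, convexity would make $\langle X,\mathcal T_*^{-1}X\rangle$ decrease, where $X=W-W^*$. We therefore measure the error by

$$\rho=\sqrt{t_*\langle X,\mathcal T_*^{-1}X\rangle}\le\|X\|_F,\qquad \theta=\big(\rho\,\|X\|_F^{L-2}\big)^{1/(L-1)}.$$

**Key challenge**: A margin involves only the least singular value of $W^*$. We must control the variation of $\mathcal T_W$ with no bound on the other singular values. The quantity $\theta$ does this.

**Lemma 2.** *If $\sigma_{\min}(W^*)=1$ and $\theta\le1/6$, then $W$ is invertible and*
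$$e^{-12\theta}\mathcal T_*\preceq\mathcal T_W\preceq e^{12\theta}\mathcal T_*.$$

The next lemma bounds the growth of $\rho$ by the decrease of the loss.

**Lemma 3.** *Let Assumptions 1 and 2 hold with $\sigma_{\min}(W^*)=1$. Whenever $X\ne0$ and $\theta\le1/20$,*

$$\frac{d}{dt}\log\rho\le-50\,\theta^2\frac{d}{dt}\log F,\qquad \dot F\le-\mu t_*F. \tag{4}$$

The three lemmas are proved in Appendix A. The normalization $\sigma_{\min}(W^*)=1$ loses nothing. Replacing $W_l$ by $sW_l$ and $f$ by $f(\cdot/s^L)$ preserves $r$ and $\kappa$, and multiplies both the speed of the flow and $\mu t_*$ by $s^{-2}$. We use it in all proofs.

## 3. Two-layer Models and Orthogonal Targets

We begin with the cases in which $\theta=\rho$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $L=2$, or that $W^*$ is a multiple of an orthogonal matrix. If $r<1/(10\sqrt{4+\log\kappa})$, then*

$$\mathcal L(t)-f^*\le e^{-\mu t_*t}\,(\mathcal L(0)-f^*),\qquad\forall t\ge0. \tag{5}$$

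*Proof.* By (4), $\rho^{-2}-100\log F$ is non-decreasing while $0<\rho\le1/20$. Initially $\rho\le r<1/20$ and $F\le K/800$. At a first time with $\rho=1/20$, we would have $F\ge\mu/800$, and hence $400\ge r^{-2}-100\log\kappa$. This contradicts the hypothesis. So $\rho<1/20$ at all times, and (4) gives (5). □

**Theorem 2.** *Let $L\ge2$ and let $\kappa$ be sufficiently large. In some dimension $n\le C\sqrt{\log\kappa}$, there are a loss satisfying Assumption 1 with $W^*=I$ and a balanced initialization with $r\le C/\sqrt{\log\kappa}$ for which $W(t)$ converges to a singular matrix.*

*Proof Sketch.* We use $2\times2$ blocks representing complex numbers. The error enters a block in the real direction, turns toward the imaginary direction, and passes to the next block. The operator differs in these two positions, so an error of size $A$ can gain a factor $1+cA$ at each transfer. We prescribe such a curve and then construct a convex loss whose flow follows it. The full proof is in Appendix B. □

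**Towards deep models**: For $L\ge3$ and a general target, $\theta$ can be much larger than $\rho$. Directions coupled to a large singular value are cheap to move in, yet they can have a substantial second-order effect on a small singular value. This changes the order of the critical radius.

## 4. Optimal Margin for Deep Linear Models

### 4.1. Convergence under a Weaker Margin Condition

**Theorem 3.** *Let $L\ge3$ and let Assumptions 1 and 2 hold. Then (5) holds whenever*
$$r<\tfrac1{20}\,\kappa^{-\frac{L-2}{2L-2}}.$$

*Proof.* Define $\Theta\ge0$ by $\Theta^{L-1}=\rho\,(2F/\mu)^{(L-2)/2}$. Strong convexity gives $\theta\le\Theta$, and smoothness gives $\Theta(0)\le r\kappa^{(L-2)/(2L-2)}<1/20$. While $0<\Theta\le1/20$, Lemma 3 yields

$$(L-1)\frac d{dt}\log\Theta\le\Big(\frac{L-2}2-50\Theta^2\Big)\frac d{dt}\log F\le0.$$

Thus $\theta<1/20$ at all times, and (4) gives (5). □

### 4.2. A Matching Counterexample

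**Theorem 4.** *Let $L\ge3$. In each case below, and for all sufficiently large $\kappa$, there are a quadratic loss satisfying Assumption 1 and a nonempty open set of initial products from which the balanced flow has $\inf_t\mathcal L(t)>f^*$.*

1. *The dimension is $n\le C\log\kappa$, and all these products satisfy $r\le C\kappa^{-(L-2)/(2L-2)}$.*
2. *The dimension is $n=2J+1$ for any fixed $J\ge1$, and all these products satisfy $r\le C_{L,J}\,\kappa^{-\gamma}$, where*
$$\gamma=\frac{b(L-2)}{2b(L-2)+2},\qquad b=1-\Big(1-\frac1L\Big)^J.$$

*Proof Sketch.* We build a chain of symmetric $2\times2$ blocks, each with a small, slowly moving eigenvalue and a large one. While the small eigenvalue is frozen, the loss on a block has two wells, one correct and one wrong. Before a block can leave its wrong well, it pushes the next block into a wrong well of larger scale. The last block could escape only by changing the sign of the determinant, which Lemma 1 forbids. The full proof is in Appendix C. □

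Theorems 1–4, together with $R_L\le1$ for bounded $\kappa$, determine the critical radius.

**Corollary 1.** *For $\kappa\ge2$,*

$$R_2(\kappa)\asymp\frac1{\sqrt{\log\kappa}},\qquad R_L(\kappa)\asymp\kappa^{-\frac{L-2}{2L-2}}\quad(L\ge3).$$

*Table 1.* Guaranteed relative radius for square layers with homogeneous imbalance.

| Depth | Min et al. (2023) | Optimal order |
|---|---|---|
| $L=2$ | $\kappa^{-1/2}$ | $(\log\kappa)^{-1/2}$ |
| $L=3$ | $\kappa^{-1/2}$ | $\kappa^{-1/4}$ |
| $L=4$ | $\kappa^{-1/2}$ | $\kappa^{-1/3}$ |
| Any $L\ge3$ | $\kappa^{-1/2}$ | $\kappa^{-(L-2)/(2L-2)}$ |

**Effect of depth and dimension**: The optimal exponent increases to $1/2$ with the depth. The obstruction does not need high dimension. For $n=3$, Theorem 4 gives $\gamma=(L-2)/(4L-4)$, and at fixed depth $\gamma$ approaches the optimal exponent geometrically in $n$.

**Effect of a small imbalance**: Trajectories depend continuously on their initial weights. Slightly unbalancing either counterexample therefore keeps the loss away from $f^*$ for arbitrarily long times. Beyond the critical radius, no guaranteed rate can stay bounded away from zero as the imbalance vanishes.

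**Comparison with prior work**: Arora et al. (2019) exhibit failure for an isotropic loss when the margin is violated, which requires $r\ge1$. In our examples $r\to0$. Razin & Cohen (2020) used the sign of the determinant to confine trajectories, and Du et al. (2017) used a chain of stages to slow down gradient descent. The order $\sqrt{\log\kappa}$ appears in the path length bounds of Gupta et al. (2021) for quadratic losses without overparametrization. The proof of Lemma 2 follows the pattern of self-concordance estimates (Nesterov & Nemirovskii, 1994). The idea of recovering a convex loss from a prescribed curve comes from Durand-Cartagena & Lemenant (2019), who treat the Euclidean metric.

## 5. Conclusion and Discussion

For square linear networks with homogeneous imbalance and an invertible minimizer, we determined how the margin must depend on the condition number of the loss. The dependence is logarithmic at depth two and polynomial at every greater depth.

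Several questions remain open. We have not determined the optimal exponent in a fixed dimension. The loss in Theorem 2 is not claimed to be quadratic. The loss in Theorem 4 is a general least-squares loss, as in matrix sensing, and the narrower class of linear regression losses may allow a larger radius. We also do not treat rectangular layers or discrete steps.

## A. Proofs in Section 2

*Proof of Lemma 1.* The flow exists for all time because $\sum_l\int\|\dot W_l\|_F^2\,dt\le F(0)$. The chain rule gives $\dot W=-\mathcal T\nabla f(W)$, where

$$\mathcal TE=\sum_{l}(W_1\cdots W_{l-1})(W_1\cdots W_{l-1})^TE\,(W_{l+1}\cdots W_L)^T(W_{l+1}\cdots W_L).$$

The imbalance matrices are constant in time (Min et al., 2023, Lemma 2). Take an SVD of $W_1$ and apply the imbalance equations successively. This gives orthogonal $O_0,\dots,O_L$ and a diagonal $Z\succeq0$ with $W_l=O_{l-1}(Z+c_lI)^{1/2}O_l^T$. Substitution proves (3).

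In the balanced case,

$$\mathcal T_WE=\sum_{l=1}^L(WW^T)^{(l-1)/L}E\,(W^TW)^{(L-l)/L}, \tag{A.1}$$

so

$$\frac d{dt}\log|\det W|=-L\sum_i\sigma_i^{1-2/L}\,u_i^T\nabla f(W)v_i.$$

This is bounded because $W$ stays in a compact sublevel set of $f$. □

*Proof of Lemma 2.* The sum (3) telescopes to the divided difference of $P$ at $z_i,z_j$. Hence $\mathcal T_W$ does not depend on the order of the $c_l$. Relabel them so that $c_1=0$ and $c_L\le c_l$ for all $l\ge2$.

Define smooth non-decreasing functions on $(0,\infty)$ by

$$a_k(P(z))=\prod_{l\le k}(z+c_l),\qquad b_k(P(z))=\prod_{l>k}(z+c_l).$$

Put $A_k=a_k(WW^T)$ and $B_k=b_k(W^TW)$. Then $\mathcal T_WE=\sum_lA_{l-1}EB_l$, with $A_0=B_L=I$.

Assume $X\neq0$, fix $1\le k\le L-1$, and drop the index $k$. Along the segment $W^*+sX$, define

$$Y=A^{-1/2}XB^{-1/2},\qquad \eta(s)=\|Y\|_F.$$

**Bounding $\eta(0)$**: Work in singular bases of $W^*$. Let $\gamma_i=(z_i+c_L)/(z_n+c_L)\ge1$ and $\Gamma_{ij}=\max\{\gamma_i,\gamma_j\}$. We have $a(1)b(1)=1$. The product defining $a$ contains $z$, and the one defining $b$ contains $z+c_L$. Therefore

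$$a(\sigma_i^2)b(\sigma_j^2)\ge(z_i/z_n)\gamma_j\ge\Gamma_{ij}.$$

If $z_i\ge z_j$, then

$$t_{ij}\le P'(z_i)\le L\prod_{l\ge2}(z_i+c_l)\le L\gamma_i^{L-1}\prod_{l\ge2}(z_n+c_l)\le L\Gamma_{ij}^{L-1}t_*.$$

The resulting bound holds for all $i,j$ by symmetry. Since $L^{1/(L-1)}\le2$, Hölder's inequality gives

$$\eta(0)^2\le2\sum_{i,j}X_{ij}^2\,(t_*/t_{ij})^{1/(L-1)}\le2\theta^2.$$

**Propagating the bound**: At an invertible point of the segment, work in its singular bases. The function $a(w)/w=1/b(w)$ is non-increasing. Thus the divided difference of $a$ at $\sigma_i^2,\sigma_j^2$ lies between $0$ and $\min\{1/b(\sigma_i^2),1/b(\sigma_j^2)\}$.

By the derivative formula for matrix functions (Bhatia, 1997, Theorem V.3.3), $A'_{ij}$ is this divided difference times $X_{ij}\sigma_j+\sigma_iX_{ji}$. Using $\sigma_i^2=a(\sigma_i^2)b(\sigma_i^2)$, we get

$$|(A^{-1/2}A'A^{-1/2})_{ij}|\le|Y_{ij}|+|Y_{ji}|.$$

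Hence $-2\eta A\preceq A'\preceq2\eta A$. The same argument applies to $B$. Differentiating $\eta^2=\operatorname{tr}(X^TA^{-1}XB^{-1})$ now gives $\eta'\le2\eta^2$.

Since $\eta(0)\le3\theta/2\le1/4$, we have $\eta(s)\le3\theta$ for $s\le1$, as long as the segment is invertible. Consequently

$$e^{-6\theta}A(0)\preceq A(s)\preceq e^{6\theta}A(0),$$

and likewise for $B$. Because $\det A\det B=(\det W)^2$, the segment cannot reach a singular matrix. Taking tensor products of these inequalities and summing over $l$ proves the lemma. □

*Proof of Lemma 3.* Put $\tilde X=\mathcal T_*^{-1/2}X$, $\tilde g=\mathcal T_*^{1/2}\nabla f(W)$ and $\mathcal S=\mathcal T_*^{-1/2}\mathcal T_W\mathcal T_*^{-1/2}$. Convexity gives $\langle\tilde X,\tilde g\rangle\ge F$, and $\|\mathcal S^{1/2}\tilde g\|_F^2=-\dot F$. By Lemma 2,

$$\begin{aligned}
\frac12\frac d{dt}\|\tilde X\|_F^2&=-\langle\tilde X,\tilde g\rangle+\langle(\mathcal S^{-1/2}-\mathcal S^{1/2})\tilde X,\mathcal S^{1/2}\tilde g\rangle\\
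&\le-F+2\sinh(6\theta)\|\tilde X\|_F\sqrt{-\dot F}\\
&\le\sinh^2(6\theta)\|\tilde X\|_F^2\,(-\dot F/F).
\end{aligned}$$

For $\theta\le1/20$ we have $\sinh^2(6\theta)\le50\theta^2$, which proves the first claim. The second follows from $e^{-12\theta}\ge1/2$ and $\|\nabla f\|_F^2\ge2\mu F$. □

## B. Proof of Theorem 2

We use the following extension theorem.

**Lemma B.1** (Azagra & Mudarra, 2017; Theorem 1.3 of the arXiv version)**.** *Let $E\subset\mathbb R^d$, $\varphi:E\to\mathbb R$, $g:E\to\mathbb R^d$ and $M>0$. Suppose that*

$$\varphi(y)-\varphi(x)-\langle g(x),y-x\rangle\ge\frac1{2M}|g(y)-g(x)|^2,\qquad\forall x,y\in E.$$

*Then $\varphi$ extends to a convex, $M$-smooth function on $\mathbb R^d$ whose gradient on $E$ is $g$.*

### B.1. Constructing the Curve

Identify $a+\mathrm ib$ with $\begin{pmatrix}a&-b\\b&a\end{pmatrix}$. For $N\ge2$, let $\mathcal V$ consist of the matrices $\operatorname{diag}(w_0,\dots,w_N)$ with $w_j\in\mathbb C$. Use real coordinates $x_0,\dots,x_{2N+1}$ defined by

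$$w_0=1+e^{3\pi\mathrm i/4}(x_1+\mathrm ix_0),\qquad w_j=1+x_{2j+1}+\mathrm ix_{2j}\quad(j\ge1).$$

Then $\|W-I\|_F=\sqrt2|x|$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Our loss will have the form

$$f(W)=\varphi(x(\Pi W))+\|W-\Pi W\|_F^2.$$

By (A.1), the balanced flow preserves $\mathcal V$, where it reads

$$\dot x_i=-\frac L2G_i^{-1}\partial_i\varphi,\qquad G_i=|w_{\lfloor i/2\rfloor}|^{-\alpha},\qquad\alpha=2-\frac2L\in[1,2). \tag{B.1}$$

Put $\hat G_0=\hat G_1=1$ and $\hat G_i=|w_0/w_{\lfloor i/2\rfloor}|^\alpha$ for $i\ge2$. These functions equal $G_i/G_0$ when $w_0\ne0$, and they are Lipschitz on bounded subsets of the positive orthant. Define probabilities $\pi_i\propto\hat G_ix_i^2$, with mean $m=\sum_ii\pi_i$.

Let $T=2N$ and $\delta(\tau)=\varepsilon/\tau$, where $\varepsilon\in(0,1]$ will be chosen below. Until then, constants do not depend on $\varepsilon$. For $\tau\in[1/2,T]$, define

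$$x_i(\tau)=A(\tau)e^{-(i-\tau)^2/2},\qquad(\log A)'=\tau-m+\delta,\qquad A(1/2)=e^{1/8}/\sqrt2.$$

Thus

$$x_i'=(i-m+\delta)x_i,\qquad x_1/x_0=e^{\tau-1/2}. \tag{B.2}$$

The block $w_0$ vanishes exactly at $\tau=1/2$. The flow will follow this curve from $\tau=T$ toward $\tau=1/2$.

We first record bounds valid for every $A>0$. Let $\chi(s)=s^2/(1+s)^\alpha$ and $\varrho_j=|w_j-1|$. We have $|w_j|\asymp1+\varrho_j$ for $j\ge1$. This also holds for $j=0$ when $\tau\ge1$, since the argument of $w_0-1$ then stays away from $\pi$. For the coordinates of these blocks,

$$G_ix_i^2\le C\chi(x_i)\le Ce^{-(i-\tau)^2/L}\chi(A). \tag{B.3}$$

Also, $G_ix_i^2\ge c\chi(A)$ whenever $|i-\tau|\le1$. For $\tau<1$ we have $G_0=G_1$ and $x_0\asymp x_1$. In all cases, including $w_0=0$ by continuity,

$$\pi_i\le Ce^{-(i-\tau)^2/L},\qquad\pi_i\ge c\ \text{ if }|i-\tau|\le1. \tag{B.4}$$

At least two indices satisfy $|i-\tau|\le1$. Hence $|m-\tau|\le C$ and $v:=\sum_i\pi_i(i-m+\delta)^2\asymp1$. In particular $|A'|\le CA$, so the curve exists on the whole interval.

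**Lemma B.2.** *If $\varepsilon$ is sufficiently small, then $A\le C$ on $[1/2,T]$ and $A(T)\le C/T$.*

*Proof.* We have $A\asymp1$ on $[1/2,2]$, so consider $\tau\ge2$. For $j\ge1$ write $w_j-1=\varrho_je^{\mathrm i\phi_j}$. Then $\tan\phi_j=e^{2j+1/2-\tau}$ and $\phi_j'=-\sin\phi_j\cos\phi_j<0$. Define

$$\Psi(\varrho,\phi)=\int_0^\varrho\frac{s\,ds}{|1+se^{\mathrm i\phi}|^\alpha},\qquad V=\sum_{j=1}^N\Psi(\varrho_j,\phi_j).$$

Each summand is comparable to $\chi(\varrho_j)$, so $V\asymp\chi(A)$. Differentiation gives

$$V'=\sum_{i\ge2}G_ix_ix_i'+\sum_{j\ge1}\phi_j'\,\alpha\sin\phi_j\int_0^{\varrho_j}\frac{s^2\,ds}{|1+se^{\mathrm i\phi_j}|^{\alpha+2}}.$$

By (B.2), $\sum_{i\ge0}G_ix_ix_i'=\delta\sum_iG_ix_i^2\le C\delta V$. By (B.3), the terms $i=0,1$ have absolute value at most $CV/\tau^2$.

Every term of the second sum is negative. For $j=\lfloor\tau/2\rfloor$, we have $\varrho_j\asymp A$ and $\tan\phi_j\asymp1$, so that term is at most $-cVA/(1+A)^2$. Consequently $U=Ve^{C/\tau}\asymp\chi(A)$ satisfies

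$$\frac{U'}U\le\frac{C\varepsilon}\tau-\frac{cA}{(1+A)^2}.$$

Whenever $U=U(2)$, we have $A\asymp1$, and the right side is negative for small $\varepsilon$. Thus $U\le U(2)$, which gives $A\le C$ and $U\asymp A^2$. For small $\varepsilon$, the function $Y=U^{-1/2}$ then satisfies $Y'\ge c-Y/\tau$. Integrating $(\tau Y)'\ge c\tau$ gives $Y(T)\ge cT$. □

### B.2. Constructing the Loss

Let $\hat G=\operatorname{diag}(\hat G_i)$ and define

$$\nu(\tau)=\frac{\hat Gx'}{\langle\hat Gx',x'\rangle},\qquad\text{so that}\qquad\nu_i=\frac{\pi_i(i-m+\delta)}{v\,x_i}.$$

Then $\langle\nu,x'\rangle=1$ and $\langle\nu,x\rangle=\delta/v$.

We have $|x|+|x'|\le CA\le C$. The $\hat G_i$ are therefore bounded and Lipschitz in $\tau$, uniformly in $i$. Moreover $\sum_i\hat G_ie^{-(i-\tau)^2}\ge c$: use $i=0$ if $\tau\le1$, and $|w_0|\ge c$ otherwise. It follows that $m$ is $C$-Lipschitz. Hence $x'$ and $\nu$ are Lipschitz, with $|x''|\le CA$ and $|\nu|+|\nu'|\le C/A$ almost everywhere.

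For $\tau,\tau+h\in[1/2,T]$, let $p=\langle\nu(\tau),x(\tau+h)-x(\tau)\rangle$. Taylor's formula and $|A'|\le CA$ give

$$|p-h|\le C_1h^2e^{C_1|h|}. \tag{B.5}$$

Choose $h_0\in(0,1]$ with $C_1h_0e^{C_1}\le1/2$.

Let $m_h$ be the mean of the distribution proportional to $\pi_ie^{hi}$. Its derivative in $h$ is a variance, which is at least $c$ for $|h|\le1$ by (B.4). The ratio $x_i(\tau+h)/x_i(\tau)$ is proportional to $e^{hi}$, so $\langle\nu(\tau),x(\tau+h)\rangle$ has the sign of $m_h-m+\delta$. For $h\le-h_0$, this last quantity is at most $-ch_0+2\varepsilon$. Fix $\varepsilon$ small enough that it is negative and that Lemma B.2 applies. Then

$$p\le-\delta/v\qquad(h\le-h_0). \tag{B.6}$$

Let $E$ be the curve together with the origin. For a large constant $k$, put $\Phi(\tau)=e^{k\tau^2}$ and prescribe

$$\varphi(x(\tau))=\Phi(\tau),\qquad g(x(\tau))=\Phi'(\tau)\nu(\tau),\qquad\varphi(0)=0,\qquad g(0)=0.$$

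Write $\Delta(x,y)=\varphi(y)-\varphi(x)-\langle g(x),y-x\rangle$ and $\lambda=2k\tau\ge k$. Then

$$\Delta(x(\tau),x(\tau+h))/\Phi(\tau)\ge e^{\lambda h}-1-\lambda p.$$

For sufficiently large $k$, we bound the right side in three cases.

- If $h\ge-4/\lambda$, use (B.5) and the inequality $e^s-1-s\ge\frac12s^2e^{s/3}$, which follows from Jensen's inequality applied to the Taylor remainder. The right side is at least $h^2(\frac12\lambda^2e^{\lambda h/3}-\lambda C_1e^{C_1|h|})\ge h^2$.
- If $-h_0\le h\le-4/\lambda$, then $p\le h/2$ by (B.5), so the right side is at least $1$.
- If $h\le-h_0$, then (B.6) gives $-\lambda p\ge2k\varepsilon/v\ge2$, so the right side is again at least $1$.

In addition, $\Delta(x(\tau),0)=\Phi(\tau)(\lambda\delta/v-1)\ge1$ and $\Delta(0,x(\tau))\ge1$. The curve is bounded and $C$-Lipschitz, so there is a constant $c_0>0$ with

$$\Delta(x,y)\ge c_0|x-y|^2,\qquad\forall x,y\in E.$$

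Along the curve, $x_0,x_1\ge e^{-CT^2}$ and $\tau=\frac12+\log(x_1/x_0)$. Together with the bounds on $\nu$, this shows that $g$ is $e^{CT^2}$-Lipschitz on $E$. Lemma B.1 therefore applies to $\varphi-\frac{c_0}2|x|^2$ and $g-c_0x$, with $M=e^{CT^2}$. Adding the quadratic back gives a $c_0$-strongly convex, $e^{CT^2}$-smooth extension $\varphi$, minimized at zero. Thus $f$ has minimizer $I$ and condition number at most $e^{CT^2}$.

On the curve, (B.1) reduces to

$$\dot\tau=-\frac{L\,|w_0|^\alpha\,\Phi'(\tau)}{2\langle\hat Gx',x'\rangle}.$$

The right side is Lipschitz, negative on $(1/2,T]$, and zero at $1/2$. The flow started at $x(T)$ therefore converges to $x(1/2)$, which is a singular matrix. By Lemma B.2, $r\le C/T$. Taking the largest even $T$ with $e^{CT^2}\le\kappa$ proves Theorem 2. □

## C. Proof of Theorem 4

### C.1. Constructing the Loss

Fix $L\ge3$ and $\delta=10^{-4}$. Let $\Lambda$ be large and $J\ge1$. Choose positive scales with

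$$r_J=8,\qquad r_{j-1}\le r_j/\Lambda\quad(1\le j\le J),$$

and put

$$h_j=\big(\Lambda^2r_j/r_{j-1}^2\big)^{L/(L-2)},\qquad M_j=\sqrt{r_jh_j}.$$

Until Section C.5, constants do not depend on $\Lambda$, $J$ or the scales. The symbol $o(1)$ denotes a quantity tending to zero as $\Lambda\to\infty$, uniformly in $J$, the scales and all indices.

Let $n=2J+1$. Let $\mathcal V$ be the space of symmetric block-diagonal matrices $\operatorname{diag}(S_0,\dots,S_J)$, with affine coordinates

$$S_0=1+r_0\beta_0,\qquad S_j=(1-r_jx_j)I_2+\begin{pmatrix}0&M_j\beta_j\\M_j\beta_j&-h_j-M_jy_j\end{pmatrix}\quad(j\ge1).$$

Define the residuals

$$p_j=x_j-\beta_j,\qquad q_j=\sum_{i=j}^J(-1)^{i-j}\beta_i,\qquad q_{J+1}=0,$$

so that $\beta_j=q_j+q_{j+1}$. On $\mathcal V$, let

$$f=\sum_{j=0}^J\delta^{2j}q_j^2+\sum_{j=1}^J\big(\delta^{2j-1}p_j^2+\delta^{2j}y_j^2\big). \tag{C.1}$$

Extend it by $f(W)=f(\Pi W)+\|W-\Pi W\|_F^2$, where $\Pi$ is the orthogonal projection onto $\mathcal V$.

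The minimizer has all coordinates zero. Its blocks are $1$ and $\operatorname{diag}(1,1-h_j)$, so $\sigma_{\min}(W^*)=1$. We initialize with $\beta_0=1$ and all other coordinates zero. Then $r=r_0$ and $F(0)=1$. By (A.1) and uniqueness of solutions, the balanced flow stays in $\mathcal V$.

**Lemma C.1.** *The condition number of $f$ is at most $C\bar M^2/r_0^2$, where $\bar M=\max_{1\le j\le J}\delta^{-j}M_j$.*

*Proof.* Since $M_j\ge r_j$, every coordinate of block $j$ is at most $2\|X\|_F/r_j$ in absolute value. The scales grow at least geometrically, so every residual is bounded by $C\|X\|_F/r_0$. Hence $f\le Cr_0^{-2}\|X\|_F^2$.

Conversely, $\beta_j=q_j+q_{j+1}$ and $x_j=p_j+\beta_j$ give

$$\beta_0^2+\sum_{j\ge1}\delta^{2j}(x_j^2+\beta_j^2+y_j^2)\le Cf.$$

Since $r_0\le1\le\bar M$, it follows that $\|X\|_F^2\le C\bar M^2f$. □

### C.2. Slow and Fast Coordinates

For $j\ge1$ let $\eta_j=\sqrt{r_j/h_j}\le8/\Lambda^2$. When the coordinates are bounded, the larger eigenvalue of $S_j$ is

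$$\lambda_j^+=1-r_ju_j,\qquad u_j=x_j-\psi_j(\beta_j,y_j),$$

where

$$\psi_j(\beta,y)=\frac{2\beta^2}{1+\eta_jy+\sqrt{(1+\eta_jy)^2+4\eta_j^2\beta^2}}.$$

Uniformly on bounded sets of coordinates, the other eigenvalue is $-h_j(1+o(1))$, and

$$\psi_j=\beta^2+o(1),\qquad\partial_\beta\psi_j=2\beta+o(1),\qquad\partial_y\psi_j=o(1). \tag{C.2}$$

Also put $u_0=\beta_0-1$. Every $u_j$ is zero at initialization.

Let $\Omega\subset\mathcal V$ be the set on which all $x_j,\beta_j,y_j$ have absolute value at most $10/\delta$ and $|u_J|\le1/16$. For large $\Lambda$, the number $S_0$ and all the $\lambda_j^+$ lie in $[1/2,3/2]$ on $\Omega$.

Write $|\xi|_W^2=\langle\xi,\mathcal T_W^{-1}\xi\rangle$. For $\xi\in\mathcal V$, this is a sum over the blocks $\xi_j$.

**Lemma C.2.** *For $W\in\Omega$ and $\xi\in\mathcal V$, we have $|\xi_0|_W\asymp r_0|du_0(\xi)|$ and*

$$|\xi_j|_W\asymp r_j|du_j(\xi)|+\frac{r_{j-1}}\Lambda\big(|d\beta_j(\xi)|+|dy_j(\xi)|\big)\qquad(j\ge1).$$

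*Proof.* The scalar block is immediate. For $j\ge1$, work in an eigenbasis of $S_j$. Equation (A.1) gives $t_{++}\asymp1$ and $t_{+-}\asymp t_{--}\asymp h_j^{2-2/L}$. The $(+,+)$ entry of $\xi_j$ is $d\lambda_j^+(\xi)=-r_jdu_j(\xi)$. Thus

$$|\xi_j|_W\asymp r_j|du_j|+h_j^{-1+1/L}\|\xi_j\|_F.$$

We also have $\|\xi_j\|_F\asymp r_j|dx_j|+M_j(|d\beta_j|+|dy_j|)$, and (C.2) gives $|dx_j|\le|du_j|+C(|d\beta_j|+|dy_j|)$. The claim follows from $r_j\le M_j$ and $M_jh_j^{-1+1/L}=r_{j-1}/\Lambda$. □

### C.3. Propagation along the Chain

Let $s(t)=\int_0^t|\dot W|_W\,dt'$ be the arc length, so that $-\dot F=\dot s^2$.

**Lemma C.3.** *If $\Lambda$ is sufficiently large, depending only on $L$, then for each $0\le k\le J$ there is a finite time $t_k$ such that $W(t)\in\Omega$ for $t\le t_k$ and*

$$s(t_k)\le r_k/\Lambda,\qquad\beta_k(t_k)>1/2,\qquad\delta^{2k}\le F(t_k)\le9\delta^{2k}.$$

*Proof.* Take $t_0=0$. Suppose the statement holds for some $k<J$. Consider the maximal interval starting at $t_k$ on which

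$$W\in\Omega,\qquad s\le r_k/\sqrt\Lambda,\qquad F\ge9\delta^{2k+2}. \tag{C.3}$$

All estimates below are on this interval. Set $\omega=\delta^{-k}\sqrt F\in[3\delta,3]$. Since $\omega$ is bounded below, any $o(1)$ term can be absorbed into a small multiple of $\sqrt\delta\,\omega$.

**Step 1: Slow coordinates have barely moved.** Integrating Lemma C.2 from time zero gives $|u_j|\le Cs/r_j$ and, for $j\ge1$, $|\beta_j|+|y_j|\le C\Lambda s/r_{j-1}$. Hence

$$u_j=o(1)\quad(j\ge k),\qquad|\beta_j|+|y_j|\le C\Lambda^{k+3/2-j}\quad(j\ge k+2).$$

In particular, $x_j,\beta_j,y_j,p_j,q_j=o(1)$ for $j\ge k+2$.

For $j\le k+1$, the bound $F\le9\delta^{2k}$ gives $|p_j|,|q_j|,|y_j|\le3/\delta$. All coordinates are therefore bounded by $9/\delta$. Since also $u_J=o(1)$, the trajectory is in the interior of $\Omega$.

**Step 2: Block $k$ stays in its wrong well.** If $k\ge1$, then $|p_k|\le\sqrt\delta\,\omega$ by (C.1). By Step 1 and (C.2), $p_k=\beta_k(\beta_k-1)+o(1)$. Thus

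$$|\beta_k(\beta_k-1)|\le2\sqrt\delta\,\omega<1/4.$$

So $\beta_k$ cannot reach $1/2$, and

$$|\beta_k-1|\le4\sqrt\delta\,\omega. \tag{C.4}$$

For $k=0$, (C.4) follows from $u_0=o(1)$. Since $\beta_{k+1}=\beta_k-q_k+q_{k+2}$ and $|q_k|\le\omega$, we also obtain

$$|\beta_{k+1}-1|\le2\omega. \tag{C.5}$$

**Step 3: Fast coordinates can halve the loss.** At each time we construct a comparison point $\hat W\in\mathcal V$. Hats denote its coordinates and residuals, and $\xi=\hat W-W$.

Let the blocks $j<k$ of $\hat W$ equal those of $W^*$, and let its blocks $j\ge k+2$ equal those of $W$.

If $k=0$, set $\hat\beta_0=\zeta:=\beta_0$. If $k\ge1$, set $\hat y_k=0$ and $\hat x_k=\hat\beta_k=\zeta$, where $\zeta$ solves

$$(1-\partial_\beta\psi_k)(\zeta-\beta_k)=p_k-y_k\partial_y\psi_k.$$

By (C.2) and (C.4), $|1-\partial_\beta\psi_k|\ge0.7$. In both cases $du_k(\xi)=0$ and $|\zeta-1|\le6\sqrt\delta\,\omega\le0.18$.

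In block $k+1$, set $\hat y_{k+1}=0$ and $\hat\beta_{k+1}=\zeta+q_{k+2}$, and choose $\hat x_{k+1}$ so that $du_{k+1}(\xi)=0$. Dropping the index $k+1$, Step 1 and (C.2) give

$$\hat x=\beta^2+2\beta(\hat\beta-\beta)+o(1),\qquad\hat p=\hat\beta(\hat\beta-1)-(\hat\beta-\beta)^2+o(1).$$

Here $|\hat\beta-1|\le7\sqrt\delta\,\omega$. Using (C.5) and $\omega\le3$, we get $|\hat p_{k+1}|\le15\omega$.

The identity $\hat\beta_j=\hat q_j+\hat q_{j+1}$ gives $\hat q_{k+1}=\zeta$ and $\hat q_j=0$ for $j\le k$. All terms of (C.1) with $j\le k$ therefore vanish at $\hat W$. Those with $j\ge k+2$ sum to $o(1)\,\delta^{2k+2}$. Consequently

$$f(\hat W)\le225\,\delta F+2\delta^{2k+2}\le\big(225\,\delta+\tfrac29\big)F\le F/2.$$

The coordinates of $W$ and $\hat W$ are bounded, and $du_k(\xi)=du_{k+1}(\xi)=0$. Lemma C.2 therefore gives

$$|\xi|_W\le C\sum_{j<k}r_j+Cr_k/\Lambda\le Cr_k/\Lambda.$$

**Step 4: The loss drops before slow coordinates can move.** By the Cauchy–Schwarz inequality and convexity,

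$$\dot s\,|\xi|_W\ge-\langle\nabla f(W),\xi\rangle\ge F-f(\hat W)\ge F/2.$$

Hence $\dot s\ge\Lambda F/(Cr_k)$. Since $-\dot F=\dot s^2$, the interval (C.3) is finite, and on it

$$s(t)\le s(t_k)+\frac{Cr_k}\Lambda\log\frac{F(t_k)}{F(t)}\le\frac{C'r_k}\Lambda<\frac{r_k}{\sqrt\Lambda}.$$

By this bound and Step 1, the interval can end only when $F=9\delta^{2k+2}$. Call that time $t_{k+1}$. There $\omega=3\delta$, so (C.5) gives $\beta_{k+1}\ge1-6\delta>1/2$. Also $s(t_{k+1})\le r_k\le r_{k+1}/\Lambda$. This completes the induction. □

### C.4. The Last Block Cannot Escape

Consider any $W\in\mathbb R^{n\times n}$ with $f(W)<10\delta^{2J}$ and $\beta_J(\Pi W)=1/2$. All coordinates of $\Pi W$ are bounded by $12$, and $|p_J|\le4\sqrt\delta$. By (C.2),

$$u_J=p_J+\tfrac12-\tfrac14+o(1)\ge\tfrac15,\qquad\lambda_J^+=1-8u_J\le-\tfrac35.$$

Every other eigenvalue of $\Pi W$ has absolute value at least $1/2$ and the same sign as its counterpart in $W^*$. Since $\|W-\Pi W\|_F<1/2$, the determinants of $W$ and $W^*$ have opposite signs.

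Our initial product has the determinant sign of $W^*$, so by Lemma 1 the trajectory never visits such a point. At time $t_J$ it has $f<10\delta^{2J}$ and $\beta_J>1/2$. The loss is non-increasing, so $\beta_J>1/2$ at all later times. Strong convexity then gives $\inf_tF(t)>0$.

The initial determinant sign and the two strict inequalities at time $t_J$ persist under small changes of $W(0)$ in $\mathbb R^{n\times n}$. The balanced flow therefore fails from an open set of initial products, which we may take to satisfy $r\le2r_0$.

### C.5. Choosing the Scales

Fix $\Lambda=\Lambda(L)$ large enough for the preceding arguments, with $\Lambda\ge\delta^{-(L-2)}$. By definition,

$$M_j^{L-2}=\Lambda^L\,r_j^{L-1}\,r_{j-1}^{-L}. \tag{C.6}$$

**Part 1**: Take $r_j=8\Lambda^{j-J}$. Then (C.6) gives

$$\delta^{-j}M_j=Cr_0^{-1/(L-2)}\big(\delta^{-1}\Lambda^{-1/(L-2)}\big)^j\le Cr_0^{-1/(L-2)}.$$

By Lemma C.1, the condition number is at most $Cr_0^{-(2L-2)/(L-2)}$. Choose the largest $J$ for which this bound is at most $\kappa$. Then $J\le C\log\kappa$ and $r_0\le C\kappa^{-(L-2)/(2L-2)}$.

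**Part 2**: Fix $J$. For a large parameter $Q$, take

$$r_j=8\,Q^{-1+(1-1/L)^{J-j}}.$$

All ratios $r_j/r_{j-1}$ exceed $\Lambda$ once $Q$ is large. We have $r_0=8Q^{-b}$, and (C.6) gives $M_j^{L-2}=\Lambda^LQ/8$ for every $j$. By Lemma C.1, the condition number is at most $C_{L,J}\,Q^{2b+2/(L-2)}$. Choosing $Q$ to make this bound equal to $\kappa$ gives $r_0\le C'_{L,J}\,\kappa^{-\gamma}$. This proves Theorem 4. □
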